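# Signal and noise laws that can hide the direction of an additive noise model

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive noise model $y=f(x)+n$ usually has no exact counterpart in the opposite direction. Finite samples, however, cannot distinguish an exact backward model from a sufficiently accurate one. We ask when the laws of the noise $n$ and of the signal $f(x)$ guarantee a positive total variation distance from all backward models. For a nonconstant signal and a bounded, strictly positive, three times differentiable noise density, we give a complete answer. The guarantee fails exactly when signal and noise are both Gaussian, or when, in suitable units, the noise is log-gamma or log-$F$ and $e^y$ has a hyperbolically completely monotone density. Otherwise one positive margin holds for all measurable $f$ and all causes, in every dimension. The exceptional class is infinite-dimensional and includes a Gaussian signal with logistic noise. All of it can be approached with a scalar cause, smooth positive densities and a single function $f$, which may be almost any sample path of a Gaussian process with Gaussian kernel.

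## 1 Introduction

Inferring a causal direction from observations requires an asymmetry between cause and effect. In linear models, non-Gaussianity supplies one [2]. Hoyer, Janzing, Mooij, Peters and Schölkopf [1] showed that nonlinearity does too, provided the noise is additive. Under smoothness, positivity and a nondegeneracy condition, they proved that for a fixed function and noise density, the log-densities of all reversible inputs lie in a three-dimensional affine space. They also gave a reversible example made of two separated clusters, which their positivity assumption excludes.

Zhang and Hyvärinen [3] sharpened this theorem by sorting the smooth reversible models into five classes; see also [4], and [5] for discrete variables. In their list the noise is always Gaussian, log-gamma or log-$F$. These results concern exact equality of distributions. Statistical guarantees require a positive distance from the wrong models. Nowzohour and Bühlmann [6], for example, obtain one for a fixed true distribution by assuming that the model classes are closed.

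Here we determine when there is a distance that depends only on the laws of the signal and the noise. For regular noise the answer involves the same three noise families as in [3], but the exceptional signals form an infinite-dimensional class. It is described by hyperbolic complete monotonicity, a property that Bondesson [7] extracted from Thorin's proof that the lognormal law is infinitely divisible [8]. To our knowledge, this connection has not been made before.

Outside this class, identifiability holds with a uniform margin and without regularity assumptions on the cause or the function. Inside it, the margin is zero even among models that satisfy the smoothness and positivity assumptions of [1] and share one function $f$.

Section 2 defines the margin, Section 3 states the results, and Section 4 draws the consequences for estimation. Proofs are collected in the appendices.

## 2 Model definition

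Let $x$ take values in $\mathbb R^d$ and $y$ in $\mathbb R$. A *forward model* with noise density $q$ is the law of $(x,y)$ under

$$y:=f(x)+n, \tag{1}$$

where $f$ is measurable and $n\sim q$ is independent of $x$. We call $f(x)$ the *signal*. If its law is $\mu$, then $y$ has density $p=\mu*q$. A *backward model* is the law of $(x,y)$ under

$$x:=g(y)+\tilde n, \tag{2}$$

where $g$ is measurable and $\tilde n$ is independent of $y$. The law of $x$ in (1), and the laws of $y$ and $\tilde n$ in (2), are arbitrary.

Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$, and identify densities with their laws. The *margin* is

$$\Delta(\mu,q):=\inf\ \liminf_{j\to\infty}\|P_j-Q_j\|. \tag{3}$$

The infimum is over sequences of forward models $P_j$ with noise density $q$ whose signal laws converge weakly to $\mu$, and over sequences of backward models $Q_j$. The dimension $d$ may depend on $j$. If $\Delta>0$, then every forward model with noise $q$ and signal law near $\mu$ is at distance at least $\Delta/2$ from every backward model.

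The *log-gamma* and *log-$F$* densities are, respectively,

$$q(u)\propto e^{\alpha u-e^u}\quad(\alpha>0),\qquad\qquad q(u)\propto \frac{e^{\alpha u}}{(1+e^u)^{\kappa}}\quad(0<\alpha<\kappa). \tag{4}$$

Up to reflection, they include the standard Gumbel and logistic densities.

A smooth function $h$ is *completely monotone* if $(-1)^kh^{(k)}\ge0$ for all $k\ge0$. We call a density $p$ on $\mathbb R$ *hyperbolic* if, for every $a\in\mathbb R$,

$$p(a+t)\,p(a-t)\quad\text{is a completely monotone function of }\cosh t\in(1,\infty). \tag{5}$$

For $y\sim p$, this says that $e^y$ has a hyperbolically completely monotone density in the sense of [7]. The property is preserved by shifts and reflections of $y$.

## 3 Identifiability

We first describe how almost reversible models arise. Take $\lambda_i,\beta_i>0$ and $0<\alpha<\sum_i\beta_i$, and let $y$ have density proportional to

$$e^{\alpha y}\prod_{i=1}^d(e^y+\lambda_i)^{-\beta_i}. \tag{6}$$

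Let $G_i$ be standard gamma variables with shapes $\beta_i$, independent of each other and of $y$. Put

$$v_i:=-\log(e^y+\lambda_i)+\log G_i,\qquad i=1,\dots,d. \tag{7}$$

This is a backward model for the vector $v$. Its joint density is proportional to

$$\Big[\prod_i\exp(\beta_iv_i-\lambda_ie^{v_i})\Big]\exp\Big(\alpha y-e^y\sum_ie^{v_i}\Big). \tag{8}$$

It is therefore also a forward model, with signal $-\log\sum_ie^{v_i}$ and log-gamma noise. The underlying fact, that log-gamma laws form both a location family and an exponential family, is classical [9].

Now round $v$ to a fine grid and use its coordinates as the digits of one number $x$. This encoding respects addition, so both models survive approximately. The resulting input consists of many separated clusters, like the example in [1, Figure 1(g)]. Filling the gaps with a little mass restores positivity at almost no cost in total variation. Since $d$ is arbitrary, the construction has arbitrarily many parameters.

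Our main theorem says that the limits of this construction and of its log-$F$ analogue, together with the Gaussian case, are the only exceptions.

**Theorem 1** *Let $q$ be a bounded, strictly positive, three times differentiable density, and suppose that $\mu$ is not a point mass. Then $\Delta(\mu,q)=0$ if and only if one of the following holds.*

*(i) Both $\mu$ and $q$ are Gaussian.*

*(ii) For some $\gamma\ne0$ and $c\in\mathbb R$, the variable $\gamma n+c$ has one of the densities (4) and $\gamma y$ has a hyperbolic density. Here $n\sim q$ and $y\sim\mu*q$.*

In particular, the margin is positive for every nonconstant signal when the noise has a Student or Cauchy law.

Definition (3) allows rough models of growing dimension, but neither freedom is needed to make the margin vanish. Call a smooth function $f:\mathbb R\to\mathbb R$ *universal* if, for every $m$, the vectors $(f(x+1),\dots,f(x+m))$ with $x\in\mathbb R$ are dense in $\mathbb R^m$.

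Almost every sample path of a centred Gaussian process with Gaussian kernel, the regression prior used in [1], is universal. Indeed, its paths are smooth, and its values at the integers form an ergodic sequence whose finite-dimensional laws have full support.

**Theorem 2** *Suppose that $(\mu,q)$ satisfies (i) or (ii), and fix a universal $f$. There are forward models $P_j$ on $\mathbb R^2$, all with function $f$ and noise density $q$, and backward models $Q_j$, such that:*

*(a) the signal laws of $P_j$ converge weakly to $\mu$, and $\|P_j-Q_j\|\to0$;*

*(b) all input and noise densities are smooth and strictly positive, and all functions are smooth;*

*(c) each $P_j$ and each $Q_j$ is identifiable in the sense of [1]: it has no model in the opposite direction with strictly positive densities and three times differentiable components.*

As in [1], the mechanism is fixed here and only the input varies. Exactly reversible inputs are confined there to three dimensions, whereas almost reversible inputs produce an infinite-dimensional set of limiting signals.

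The first corollary shows that, under Gaussian noise, the existence of a margin is decided by the non-Gaussianity of the signal.

**Corollary 1** *Under the assumptions of Theorem 1, the margin is positive whenever the density of $y$ is not log-concave. For Gaussian noise, it is positive if and only if the signal is not Gaussian.*

For other familiar noises the exceptional class is large.

**Corollary 2** *Let $q$ be the standard logistic or Gumbel density. Then $\Delta(\mu,q)=0$ for every Gaussian $\mu$ of positive variance. The same holds for every $\mu$ with a density of the form (6), with any number of factors.*

Our method also applies to some noises that are neither smooth nor positive. For uniform noise, used in the four-variable simulation of [1], separated clusters are the only exception.

**Theorem 3** *Let $q$ be uniform on $(0,1)$. Then $\Delta(\mu,q)=0$ if and only if distinct points in the support of $\mu$ are at distance at least $1$.*

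The necessity proofs share one idea. Draw an independent copy $z$ of $y$ and condition on $x+g(z)$. Under the backward model this quantity is $\tilde n+g(y)+g(z)$, so $y$ and $z$ remain exchangeable. Under the forward model, $y$ becomes a function of $z$ plus the original noise. The cause thus drops out, whatever its dimension, and leaves a symmetric additive noise model on the plane. Conditioning on sums of independent copies is familiar from additive combinatorics [10], as is the digit encoding above.

## 4 Consequences for model estimation

Suppose that $\Delta=\Delta(\mu,q)>0$. Take a forward model with noise $q$ and signal law near $\mu$, and any backward model. Some event has probabilities differing by at least $\Delta/2$ under the two. By Hoeffding's inequality, counting its occurrences in $N$ samples distinguishes the models with error probability at most $e^{-N\Delta^2/8}$. This bound is independent of $f$, $g$, the input and its dimension. It concerns two specified candidates and does not include the cost of learning them.

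In cases (i) and (ii) there is no such bound. Any test between $P_j$ and $Q_j$ of Theorem 2 has error probabilities summing to at least $1-N\|P_j-Q_j\|$, which tends to $1$ for each fixed $N$.

For example, take logistic noise and a Gaussian limiting signal of any fixed variance. At every sample size there are two smooth, identifiable, fully specified models with opposite directions that no procedure distinguishes appreciably better than chance. The difficulty does not come from a vanishing signal or from nearly Gaussian noise.

## 5 Conclusions

For bounded, positive, three times differentiable noise densities, we have determined when the laws of signal and noise guarantee a distance from all backward models. The exceptions are the Gaussian pairs and an infinite-dimensional class described by hyperbolic complete monotonicity.

The results have two limitations. The positive margin comes from a compactness argument, and we give no explicit value for it. Also, the inputs in Theorem 2 have many clusters and obey no uniform bounds on their derivatives or spread. Such bounds, or a particular function that is not universal, may give a margin in further cases.

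## A Proof of Theorem 1

Sufficiency follows from Theorem 2 and the existence of universal functions. We prove necessity.

Let $\mathcal F$ be the set of laws of pairs $(z,\sigma(z)+n)$, where $z$ is a real random variable, $\sigma$ is measurable, and $n\sim q$ is independent of $z$. Let $K^T$ denote the law $K$ with its coordinates exchanged. A *symmetric model* is a $K\in\mathcal F$ with $K=K^T$. Its marginals have a common density $m$, so its joint density satisfies

$$k(z,y)=m(z)\,q(y-\sigma(z))=m(y)\,q(z-\sigma(y))\quad\text{a.e.} \tag{9}$$

**Lemma 1** *Let $q$ be any density. If $\Delta(\mu,q)=0$, there is a random symmetric model $K$ with $\mathbb EK=p\otimes p$, where $p=\mu*q$.*

*Proof.* Choose sequences as in (3) with $\varepsilon_j:=\|P_j-Q_j\|\to0$. Let $p_j$ be the law of $y$ under $P_j$, so that $p_j\to p$ weakly. Replacing the input law of $Q_j$ by $p_j$ at most doubles $\varepsilon_j$, and we assume that this has been done.

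Draw $(x,y)\sim P_j$ and, independently, $z\sim p_j$. Let $K_j$ be the conditional law of $(z,y)$ given $S:=x+g_j(z)$. We have

$$y=f_j\big(S-g_j(z)\big)+n,$$

with $n$ independent of $(S,z)$. Hence $K_j\in\mathcal F$ almost surely, and $\mathbb EK_j=p_j\otimes p_j$. If $(x,y)$ were drawn from $Q_j$, the triples $(S,z,y)$ and $(S,y,z)$ would have the same law. Under $P_j$ their laws are therefore within $2\varepsilon_j$, which means that

$$\mathbb E\|K_j-K_j^T\|\le2\varepsilon_j. \tag{10}$$

The random measures $K_j$ have tight means, so their laws are tight. Pass to a subsequence that converges in law and has $\sum_j\varepsilon_j<\infty$. By Skorokhod's representation we may assume that $K_j\to K$ weakly, almost surely. Membership in $\mathcal F$ is retained, because by Lusin's theorem the law of $K_j$ is carried by a $\sigma$-compact subset of $\mathcal F$. Bounded convergence gives $\mathbb EK=p\otimes p$, and (10) gives $\|K_j-K_j^T\|\to0$ almost surely.

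Fix an outcome with these properties. We show that $K_j\to K$ in total variation. Let $J_1$ and $J_2$ denote convolution with $N(0,\delta^2)$ in the first and second coordinate. Put $\omega(\delta)=\|q-q*N(0,\delta^2)\|$, which tends to zero with $\delta$.

Since $K_j\in\mathcal F$, we have $\|K_j-J_2K_j\|\le\omega(\delta)$. Approximate symmetry then gives $\|K_j-J_1K_j\|\le\omega(\delta)+o(1)$, so

$$\|K_j-J_1J_2K_j\|\le2\omega(\delta)+o(1).$$

For fixed $\delta$, the densities of $J_1J_2K_j$ converge pointwise to that of $J_1J_2K$, and hence in $L^1$. Thus $(K_j)$ is Cauchy in total variation. It follows that $\|K_j-K\|\to0$ and $K=K^T$.

Finally, write $K(dz,dy)=m(dz)K(dy\mid z)$, and let $\sigma_j$ be the function belonging to $K_j$. Then

$$\int\big\|q(\cdot-\sigma_j(z))-K(\cdot\mid z)\big\|\,m(dz)\le2\|K_j-K\|\to0.$$

Along a subsequence the integrand tends to zero $m$-almost everywhere. Translates of a probability law can converge to a probability law only if the shifts converge. So $\sigma_j(z)$ has a limit $\sigma(z)$ almost everywhere, and $K\in\mathcal F$. $\square$

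The next lemma is a special case of the classification of Zhang and Hyvärinen [3], apart from its hypotheses. We include a proof because $m$ and $\sigma$ are initially only measurable, and we make no assumption on the zeros of derivatives.

**Lemma 2** *Let $q$ be as in Theorem 1. In any symmetric model, $m$ and $\sigma$ have continuous versions, $m>0$, and (9) holds everywhere. If $\sigma$ is not constant, then $q$ is Gaussian or an affine image of one of the laws (4).*

*Proof.* Integrating (9) in $z$ gives $m(y)=\int m(z)q(y-\sigma(z))\,dz$ almost everywhere. The right side is positive, and it is continuous because $q$ is bounded and continuous. Likewise,

$$m(y)\,\chi(\sigma(y))=\int\arctan(z)\,m(z)\,q(y-\sigma(z))\,dz\quad\text{a.e.},$$

where $\chi(t):=\mathbb E\arctan(t+n)$. Since $\chi$ is a homeomorphism of $\mathbb R$ onto $(-\pi/2,\pi/2)$, the function $\sigma$ has a continuous version. With $\nu=\log q$ and $\xi=\log m$, we now have everywhere

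$$\nu(y-\sigma(z))+\xi(z)=\nu(z-\sigma(y))+\xi(y). \tag{11}$$

Integrability of $q$ shows that $\nu'$ is not constant. Given $z_0$, we can therefore choose $y_1,y_2$ so that $\Phi(t):=\nu(y_1-t)-\nu(y_2-t)$ has nonzero derivative at $\sigma(z_0)$. By (11), $\Phi\circ\sigma$ is three times differentiable. Hence so is $\sigma$ near $z_0$, and then so is $\xi$.

We may now apply the differential equation of [1, Theorem 1]. After regrouping, it states that whenever $\sigma'(z)\nu''(u)\ne0$,

$$\xi'''-\sigma'''\nu'+2\sigma'\sigma''\nu''=(\xi''-\sigma''\nu')\Big(\frac{\sigma''}{\sigma'}-\frac{\sigma'\nu'''}{\nu''}\Big). \tag{12}$$

Here $\xi$ and $\sigma$ are evaluated at $z$, and $\nu$ at $u$.

Suppose that the open set $Z=\{\sigma'\ne0\}$ is nonempty, and fix $u_0$ with $\nu''(u_0)\ne0$. We claim that $\xi''(z)\ne\sigma''(z)\nu'(u_0)$ for some $z\in Z$. Otherwise differentiation gives $\xi'''=\sigma'''\nu'(u_0)$ on $Z$. Equation (12) then gives $\sigma''=0$, and hence $\xi''=0$, on $Z$. So $\sigma'$ is a nonzero constant on each component of $Z$, which forces $Z=\mathbb R$. But then $\xi$ is affine, which is impossible for a density.

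Fix $z$ as in the claim. Near $u_0$, use $w=\nu'(u)$ as a coordinate and write $\nu''=H(w)$, so that $\nu'''/\nu''=H'(w)$. The affine function $L(w)=\xi''(z)-\sigma''(z)w$ is nonzero nearby. Equation (12) says that $LH'-2L'H$ is affine in $w$. Thus $H$ is smooth, and differentiating twice gives $LH'''=0$.

Consequently, on a maximal interval where $\nu''\ne0$, we have $\nu''=H(\nu')$ for one polynomial $H$ of degree at most two. At a finite endpoint, $\nu'$ would reach a zero of $H$, contradicting uniqueness for this differential equation. The interval is therefore $\mathbb R$.

So $\nu'$ is monotone, and integrability makes it decrease from positive to negative values. There are three cases.

- If $H$ is constant, $q$ is Gaussian.
- If $H$ has degree one, then $\nu'(u)=\gamma(\alpha-e^{\gamma u+c})$ with $\alpha>0$.
- If $H$ has degree two, a solution defined on all of $\mathbb R$ must run between two real roots. Then $\nu'(u)=\gamma\big(\alpha-\kappa e^{\gamma u+c}/(1+e^{\gamma u+c})\big)$ with $0<\alpha<\kappa$.

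The last two cases integrate to (4). $\square$

Now assume that $\Delta(\mu,q)=0$. By Lemma 1,

$$p(z)p(y)=\mathbb E\,k(z,y)\quad\text{a.e.}, \tag{13}$$

where $k$ is the density of a random symmetric model. An affine change of $y$ preserves the margin, so we may standardize the noise.

*Log-gamma and log-$F$ noise.* Put $r=e^y$ and $r'=e^z$. Define $\Lambda$ by $k=(rr')^\alpha e^{-\Lambda}$ in the log-gamma case, and by $k=(rr')^\alpha\Lambda^{-\kappa}$ in the log-$F$ case. By (4) and (9), $\Lambda$ is symmetric, and it is affine in $r$ with positive slope. Hence

$$\Lambda=c_0+c_1(r+r')+c_2rr',\qquad c_1\ge0.$$

At $(z,y)=(a-t,a+t)$ this equals $c_0+c_2e^{2a}+2c_1e^a\cosh t$. In both cases, $k(a-t,a+t)$ is therefore completely monotone in $\cosh t$.

By Bernstein's theorem, a mixture of completely monotone functions that is finite almost everywhere is completely monotone. Since $p$ is continuous, (13) gives (5) for almost every $a$. Pointwise limits preserve complete monotonicity, so (5) holds for all $a$. This is (ii).

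*Standard Gaussian noise.* Now $\log k+(y^2+z^2)/2$ is symmetric and affine in $y$. It therefore equals $c_0+c_1(y+z)+c_2yz$, and integrability of $k$ gives $|c_2|<1$. The function

$$M(y):=e^{y^2/2}p(y)=\frac1{\sqrt{2\pi}}\int e^{ys-s^2/2}\,\mu(ds)$$

is entire, with $|M(y)|\le e^{|y|^2/2}$. For almost every $a$, equation (13) gives

$$M(a+t)M(a-t)=\mathbb E\big[W_a\,e^{-c_2t^2}\big]\quad\text{for a.e. real }t,$$

where $W_a=e^{c_0+2c_1a+c_2a^2}$. As $|c_2|<1$, the variable $W_a$ is integrable and both sides are entire in $t$. They thus agree for all complex $t$. Taking $t=0$ and $t=i\tau$ yields

$$|M(a+i\tau)|^2\ge e^{-\tau^2}M(a)^2.$$

By continuity this holds for all real $a$ and $\tau$, so $M$ has no zeros. Hadamard's factorization theorem shows that $\log M$ is a polynomial of degree at most two. Hence $p$ is Gaussian, and dividing characteristic functions shows that $\mu$ is Gaussian. This is (i).

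*Any other noise.* By Lemma 2, $K=q(\cdot-\sigma)\otimes q(\cdot-\sigma)$ for a random constant $\sigma$. Put $D=\int_{-\infty}^0q(y-\sigma)\,dy$. Since $\mathbb EK=p\otimes p$, we have $\mathbb ED^2=(\mathbb ED)^2$, so $D$ is deterministic. As $q>0$, so is $\sigma$.

Then $\mu*q=q(\cdot-\sigma)$. The characteristic function of $\mu$ thus has modulus one near zero, so $\mu$ is a point mass. This was excluded. $\square$

## B Proof of Theorem 2

We use two results of Bondesson [7, Chapter 5], also stated in [11, Proposition 2.1]. In our notation they read as follows.

**(H1)** If $p$ is hyperbolic and $r=e^y$, then

$$(\log p)'(y)=\theta-b_1r+\frac{b_2}{r}-\int\frac{r}{r+\lambda}\,U_1(d\lambda)+\int\frac{1}{1+r\lambda}\,U_2(d\lambda).$$

Here $\theta\in\mathbb R$, $b_1,b_2\ge0$, and the $U_i$ are nonnegative measures on $[1,\infty)$ that integrate $(1+\lambda)^{-1}$.

**(H2)** The convolution of two hyperbolic densities is hyperbolic.

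**Step 1: exact models with a vector cause.** We construct laws of $(v,y)\in\mathbb R^d\times\mathbb R$ that have both representations

$$y=F(v)+n,\qquad v=G(y)+w. \tag{14}$$

Here $F$ is continuous, $n\sim q$, $w$ has a density, and the law of $F(v)$ is arbitrarily close to $\mu$. In case (i), a bivariate Gaussian will do.

In case (ii), standardize $q$ to (4) and put $\eta=\log p$. The function $e^{-\alpha y}q(y-s)$ decreases in $y$ for every $s$, so $\eta'\le\alpha$. Letting $r\to0$ in (H1) gives $b_2=0$ and $\theta+U_2([1,\infty))\le\alpha$. Using $1/(1+r\lambda)=1-r/(r+1/\lambda)$, we obtain

$$\eta'(y)=\alpha-b_1r-\int_{[0,\infty)}\frac{r}{r+\lambda}\,U(d\lambda). \tag{15}$$

The measure $U$ is nonnegative and has mass $\alpha-\theta-U_2([1,\infty))$ at zero. We approximate it as follows.

- For log-gamma noise, consider the finite measure $(1+\lambda)^{-1}U(d\lambda)+b_1\delta_\infty$ on $[0,\infty]$. The integral of the continuous kernel $(1+\lambda)r/(r+\lambda)$ against it is $\alpha-\eta'$. Approximate this measure weakly by finitely supported measures on $(0,\infty)$.
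- For log-$F$ noise, $e^{(\kappa-\alpha)y}q(y-s)$ increases in $y$, so $\eta'\ge\alpha-\kappa$. Letting $r\to\infty$ shows that $b_1=0$ and that $U$ has mass at most $\kappa$. Put the missing mass at $\infty$, where $r/(r+\lambda)$ vanishes. Approximate weakly by measures of mass $\kappa$ on finitely many, and at least two, points of $(0,\infty)$.

In both cases, $\eta'$ is a pointwise limit of decreasing functions $\alpha-\sum_i\beta_ir/(r+\lambda_i)$. These are the logarithmic derivatives of functions (6). Since $p$ is integrable, the decreasing function $\eta'$ takes both signs. The functions (6), scaled to equal one at zero, therefore eventually have a common exponentially decaying bound. After normalization they converge to $p$ in $L^1$.

For log-gamma noise, (7) and (8) now give (14). For log-$F$ noise, replace the vector in (7) by the differences $v_i':=v_i-v_d$ for $i<d$, and put $v_d'=0$. This is the usual passage from gamma sums to Dirichlet means [12], and it preserves the backward representation. Integrating $v_d$ out of (8), with $\sum_i\beta_i=\kappa$, leaves a density proportional to

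$$e^{\sum_i\beta_iv_i'}\;e^{\alpha y}\Big(\sum_i\lambda_ie^{v_i'}+e^y\sum_ie^{v_i'}\Big)^{-\kappa}.$$

This is a forward model with noise $q$ and $F(v')=\log\big(\sum_i\lambda_ie^{v_i'}\big/\sum_ie^{v_i'}\big)$.

The signal laws $\mu_j$ of these models satisfy $\mu_j*q\to\mu*q$. The characteristic function of $q$ is proportional to $\Gamma(\alpha+i\tau)$ or to $\Gamma(\alpha+i\tau)\Gamma(\kappa-\alpha-i\tau)$, and so has no zeros. Lévy's continuity theorem gives $\mu_j\to\mu$.

**Step 2: rounding.** Fix a model (14), and let $\zeta=\lfloor v/\delta\rfloor\in\mathbb Z^d$, rounding each coordinate. Define

$$R^\delta=\mathrm{law}(\zeta,\,y),\qquad P^\delta=\mathrm{law}\big(\zeta,\,F(\delta\zeta)+n\big),\qquad Q^\delta=\mathrm{law}\big(\lfloor G(y)/\delta\rfloor+\lfloor w/\delta\rfloor,\,y\big).$$

Conditioning on $v$ gives

$$\|R^\delta-P^\delta\|\le\mathbb E\big\|q(\cdot-F(v))-q(\cdot-F(\delta\zeta))\big\|.$$

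The first component of $Q^\delta$ is obtained by rounding $\delta\lfloor G(y)/\delta\rfloor+w$ in place of $G(y)+w$. Conditioning on $y$ therefore gives

$$\|R^\delta-Q^\delta\|\le\sup_{|a|_\infty\le\delta}\|\mathrm{law}(w+a)-\mathrm{law}(w)\|.$$

Translation is continuous in $L^1$, so both bounds tend to zero with $\delta$. Also $F(\delta\zeta)\to F(v)$.

**Step 3: encoding in one variable.** Fix $\delta,\varepsilon>0$. Choose a box $B=\{-L,\dots,L\}^d$ with $\Pr(\zeta\notin B)<\varepsilon$. The map

$$\iota(\zeta)=\sum_{i=1}^d(2L+1)^{i-1}\zeta_i$$

is additive on $\mathbb Z^d$ and injective on $B$. Since $f$ is universal and continuous, there are $x_0$ and $h>0$ such that

$$|f(x_0+\iota(\zeta)+t)-F(\delta\zeta)|<\varepsilon\qquad\text{for all }\zeta\in B,\ |t|\le h.$$

In both $P^\delta$ and $Q^\delta$, replace the first component $\zeta$ by $x=x_0+\iota(\zeta)+t$, where $t$ is independent and uniform on $[-h,h]$. This does not increase their distance.

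By additivity, the image of $Q^\delta$ is exactly a backward model, with

$$g(y)=x_0+\iota(\lfloor G(y)/\delta\rfloor),\qquad\tilde n=\iota(\lfloor w/\delta\rfloor)+t.$$

The image of $P^\delta$ is within $\varepsilon+\sup_{|s|\le\varepsilon}\|q(\cdot-s)-q\|$ of the forward model $y=f(x)+n$ with the same input. The signal $f(x)$ is within $\varepsilon$ of $F(\delta\zeta)$ with probability at least $1-\varepsilon$. Choosing the approximations in Steps 1–3 successively finer proves (a).

**Step 4: smoothness and identifiability.** All inputs and noises now have densities. Replace the forward input density and the two backward densities by smooth, strictly positive densities that are close in $L^1$. Then replace $g$ by a smooth nonconstant function that is close to it in probability. By continuity of translation in $L^1$, these changes move the models and the signal law arbitrarily little. This gives (b).

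For (c), choose $x$ and $u$ with $f'(x)\nu''(u)\ne0$. By [1, Theorem 1], a backward model would force (12) at this point, with $\sigma=f$ and $\xi$ the log-density of the input. If that equation holds, add to $\xi$ a small, smooth, compactly supported function whose second derivative at $x$ is zero and whose third derivative is not. After renormalization, (12) fails. Perturb the input of the backward model in the same way. Both perturbations can be arbitrarily small, so (a) and (b) persist. $\square$

## C Proofs of Corollaries 1 and 2

Condition (5) implies $p(a+t)p(a-t)\le p(a)^2$. The continuous density $p$ is therefore log-concave in case (ii), as it is in case (i). Gaussian noise does not fall under (ii). This proves Corollary 1.

The densities (4) and (6) are hyperbolic by direct substitution, because products of completely monotone functions are completely monotone. Gaussian densities are hyperbolic because lognormal densities are hyperbolically completely monotone [7]. By (H2), $\mu*q$ is hyperbolic in every case of Corollary 2, so (ii) holds with $\gamma=\pm1$. $\square$

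## D Proof of Theorem 3

Call a set *separated* if its distinct points are at distance at least $1$. If $\mu$ has separated support, take $x\sim\mu$ and $y=x+n$. Then $x$ is a function of $y$, so an exact backward model exists.

For the converse, consider a symmetric model with uniform $q$. Since $q$ takes only the values $0$ and $1$, equation (9) gives, for every $c>0$,

$$\mathbf 1\{m(z)>c\}\,q(y-\sigma(z))=\mathbf 1\{m(y)>c\}\,q(z-\sigma(y))\quad\text{a.e.}$$

Let $\rho_c$ be the image under $\sigma$ of Lebesgue measure on $\{m>c\}$. This is a finite measure. Integration in $z$ shows that $\rho_c((y-1,y))\in\{0,1\}$ for almost every $y$.

Summing over $y,y-1,y-2,\dots$ shows that the distribution function of $\rho_c$ is integer-valued almost everywhere. Hence $\rho_c$ consists of atoms of integer mass, and these form a separated set. Letting $c\downarrow0$, we find that $\sigma$ takes its values, $m$-almost surely, in one separated set $A$.

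By (9), $k$ vanishes outside the disjoint squares $(a,a+1)\times(a',a'+1)$ with $a,a'\in A$. On each square it is almost everywhere a function of $z$ alone and also of $y$ alone, so it is constant. Thus $K=\Pi*(q\otimes q)$ for a probability measure $\Pi$ on $A\times A$.

The characteristic function of $q$ has isolated zeros, so convolution with $q\otimes q$ is injective. In particular, $\Pi$ depends measurably on $K$. If $\Delta(\mu,q)=0$, Lemma 1 and injectivity give $\mu\otimes\mu=\mathbb E\Pi$. This measure gives no mass to $\{(s,s'):0<|s-s'|<1\}$, so the support of $\mu$ is separated. $\square$

## References

[1] P. O. Hoyer, D. Janzing, J. Mooij, J. Peters, and B. Schölkopf. Nonlinear causal discovery with additive noise models. In *Advances in Neural Information Processing Systems 21*, 2009.

[2] S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7:2003–2030, 2006.

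[3] K. Zhang and A. Hyvärinen. On the identifiability of the post-nonlinear causal model. In *Proc. 25th Conference on Uncertainty in Artificial Intelligence*, 2009.

[4] J. Peters, J. M. Mooij, D. Janzing, and B. Schölkopf. Causal discovery with continuous additive noise models. *Journal of Machine Learning Research*, 15:2009–2053, 2014.

[5] J. Peters, D. Janzing, and B. Schölkopf. Causal inference on discrete data using additive noise models. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 33:2436–2450, 2011.

[6] C. Nowzohour and P. Bühlmann. Score-based causal learning in additive noise models. *Statistics*, 50:471–485, 2016.

[7] L. Bondesson. *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Lecture Notes in Statistics 76, Springer, 1992.

[8] O. Thorin. On the infinite divisibility of the lognormal distribution. *Scandinavian Actuarial Journal*, pages 121–148, 1977.

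[9] T. S. Ferguson. Location and scale parameters in exponential families of distributions. *Annals of Mathematical Statistics*, 33:986–1001, 1962.

[10] W. T. Gowers, B. Green, F. Manners, and T. Tao. On a conjecture of Marton. *Annals of Mathematics*, 201:515–549, 2025.

[11] S. Fourati. $\alpha$-stable densities are hyperbolically completely monotone for $\alpha\in\,]0,1/4]\cup[1/3,1/2]$. arXiv:1309.1045, 2013.

[12] L. F. James, B. Roynette, and M. Yor. Generalized gamma convolutions, Dirichlet means, Thorin measures, with explicit examples. *Probability Surveys*, 5:346–415, 2008.
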